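\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large\bf Adaptive FISTA Need Not Converge on Convex Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
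The adaptive FISTA of Ochs and Pock optimizes its extrapolation in every
step. We study the exact method with a fixed metric and the last $R$ steps as
extrapolation directions. For convex objectives whose smooth part is a convex
quadratic, and for $R=1$, we determine the worst-case error relative to the
squared initial distance. It equals $0.0761\ldots$ after three steps, after any
larger number of steps, and in the limit. For general $R$, the worst case stays
at $(1+o(1))/R^2$ from step $R+1$ on. The lower bounds come from convex problems
in dimension $R+1$ that have minimizers, but whose objective values converge to
a non-optimal level from an open set of starting points. For $R=1$, this failure
also occurs on a smooth convex function in the plane. Moreover, for $R=1$ there
is a coercive, convex, piecewise quadratic objective on which the values of one
run converge linearly while its iterates have two limit points.
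\end{abstract}

\section{Introduction}

On a convex composite problem with a minimizer $x^*$, the proximal gradient
method has error $O(L\norm{x_0-x^*}^2/k)$ after $k$ steps, where $L$ is the
Lipschitz constant of the gradient. FISTA~\cite{BT09} improves $1/k$ to $1/k^2$
by taking each step from an extrapolated point. Its extrapolation parameters are
fixed in advance.

Ochs and Pock~\cite{OP17} proposed to optimize these parameters. For a smooth
function $f$ and a non-smooth function $g$, the basic form of their adaptive
FISTA (aFISTA) solves
\[
 \min_{x,\,\beta}\ g(x)+f(y)+\scal{\nabla f(y)}{x-y}+\tfrac T2\norm{x-y}^2,
 \qquad y=x_k+\beta(x_k-x_{k-1}),
\]
with $T>L$. The general form uses $R$ extrapolation directions. They prove that
the objective values are non-increasing and that all limit points are
stationary. For quadratic $f$, they identify the method with a proximal
quasi-Newton method of SR1 type. For convex problems, they remark without proof
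that the rate $O(1/k)$ holds, and they leave the rate $O(1/k^2)$ open
\cite[Section~4.6.1]{OP17}.

One would like to strengthen these results in two ways: by a rate of convergence
under convexity, and by convergence of the whole sequence under the
Kurdyka--{\L}ojasiewicz (KL) inequality. We show that neither is possible when
the directions are the most recent steps. On a convex problem with minimizers,
the objective values need not even approach the minimum. We also determine how
far from it they can stay.

The cause is that the subproblem does not penalize motion inside the affine
space of extrapolated points. The iterates can therefore travel arbitrarily far
along a level set. Once this affine space is at distance $r$ from $x^*$, an
error $e$ forces a decrease of only about $e^2/r^2$. If $r$ grows linearly with
the number of steps, these decreases are summable.

Section~\ref{sec:related} compares the results with earlier work, and
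Section~\ref{sec:problem} fixes the setting. The main theorems are stated in
Section~\ref{sec:main}. Section~\ref{sec:smooth} gives a smooth example with
explicit iterates. The proofs are collected in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Exact rates for proximal methods.}
The proximal point method with unit steps has worst-case error
$\norm{x_0-x^*}^2/(4k)$~\cite{THG17b}. G\"uler's second accelerated
method~\cite{Guler92}, as analyzed in~\cite{BTB23}, has error at most
$\norm{x_0-x^*}^2/c_k$, with $c_k\sim k^2$ defined in~\eqref{eq:ck}. Jang, Das
Gupta and Ryu~\cite{JDR23} proved that this constant is optimal. Drori and
Taylor~\cite{DT20} showed that exact searches over the span of all past
gradients reproduce optimal rates, through the orthogonality they enforce. The
first $R+1$ steps of aFISTA follow this pattern. Our results concern what
happens afterwards. Prescribing a trajectory and then interpolating a convex
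function is a standard technique of this literature~\cite{THG17a}.

\paragraph{Subspace methods with limited memory.}
Lower bounds for non-linear conjugate gradient methods go back to~\cite{NY83}.
Kuruzov, Dorofeev and Gasnikov~\cite{KDG26} consider exact minimization over the
last $m$ gradients and steps. They show that it can require
$\Omega((\kappa/m)\log(1/\varepsilon))$ iterations on strongly convex functions
with condition number $\kappa\gg m^2$. Windowed Anderson acceleration also
optimizes over the affine hull of recent iterates. Its convergence factors on
linear problems, and limits to their improvement, are studied
in~\cite{GLZ23,LZ26}.

\paragraph{Quasi-Newton methods.}
Proximal SR1 methods and their proximal mappings are developed in~\cite{BFO18}.
BFGS and limited-memory BFGS with inexact line searches can fail when applied
directly to a non-smooth convex function~\cite{AO18,Xie26}. In our examples, the
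non-smooth term is handled by exact proximal steps.

\paragraph{Convergence of the iterates.}
Bounded sequences generated by many descent methods converge under the KL
inequality~\cite{ABS13}. This includes variable metric forward--backward
splitting~\cite{CPR14,CPR16}. The iterates of FISTA converge on every
finite-dimensional convex problem with a minimizer, by results of
Bo\c{t}--Fadili--Nguyen and Jang--Ryu; see~\cite{BM26}. Bolte and
Pauwels~\cite{BP22} constructed smooth convex functions on which several
classical methods, including exact line search, do not converge. Their functions
are assembled from infinitely many prescribed level sets. Our example with
bounded, non-convergent iterates has finitely many quadratic pieces.

\subsection{Contribution}

\paragraph{The worst case of aFISTA.}
For convex objectives with convex quadratic $f$, we find the exact worst-case
error for $R=1$ at every step. It is constant from the third step on. For
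$R\ge2$, we show that infinitely many steps with memory $R$ guarantee no more
than $R+2$ steps with unlimited memory. This determines the limiting worst case
up to a factor that tends to one as $R\to\infty$
(Theorems~\ref{thm:worst} and~\ref{thm:stall}).

\paragraph{Failure under the KL inequality.}
For $R=1$, we show that convexity, coercivity and a KL inequality with any
prescribed positive exponent do not imply convergence of the iterates
(Theorem~\ref{thm:cycle}). Under linear growth, which corresponds to exponent
zero, the method reaches a minimizer in finitely many steps
(Proposition~\ref{prop:positive}).

\paragraph{Relation to \cite{OP17} and \cite{KDG26}.}
The subsequential convergence result of~\cite{OP17} is consistent with our
examples. Their $O(1/k)$ remark needs an additional assumption, such as a bounded
sublevel set. The closest lower bound known to us is that of~\cite{KDG26}. It
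also joins an initial segment with orthogonal gradients to a tail that cycles
through finitely many directions. It concerns a different update, and its tail
converges linearly to the minimizer. Our tail escapes to infinity and lowers the
objective by an arbitrarily small total amount. This is what gives both
non-convergence and sharp constants.

\section{The Optimization Problem}\label{sec:problem}

We work in $\R^N$ with the Euclidean norm. We write
$\norm{x}_{\bm V}^2=\scal{x}{\bm Vx}$, and $\proj_A$ denotes the orthogonal
projection onto an affine subspace $A$. The problem is
\[
 \min_{x\in\R^N}F(x),\qquad F:=f+g,
\]
where $f$ has a Lipschitz continuous gradient and $g$ is proper and lower
semi-continuous. The algorithm uses a fixed symmetric positive definite matrix
$\bm T$. Except in Section~\ref{sec:smooth}, we assume the following.

\begin{assumption}\label{ass}\
\begin{enumerate}
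\item[(i)] $f$ is quadratic with Hessian $\bm H\succeq0$, and
 $\bm M:=\bm T-\bm H\succ0$.
\item[(ii)] $F$ is convex and has a minimizer.
\end{enumerate}
\end{assumption}

\begin{remark}
Quadratic $f$ is the setting of the quasi-Newton equivalence
in~\cite[Section~4.3]{OP17}. Our upper bounds use this restriction. Our lower
bounds on objective values use convex $f$ and convex $g$, so they also apply to
general convex composite problems.
\end{remark}

\section{The Worst Case of aFISTA}\label{sec:main}

We first rewrite the update in geometric form. We then treat the objective
values and the iterates, and finally record the guarantees that remain.

\subsection{The Algorithm and its Update Step}

Set $s_k:=x_k-x_{k-1}$. The following is the exact algorithm
of~\cite[Section~4.2]{OP17}, with the last $\min\{k,R\}$ steps as extrapolation
directions.

\begin{algorithm}[aFISTA with memory $R\ge1$]\label{alg}\
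\begin{itemize}
\item \emph{Initialization}: Choose $x_0\in\R^N$.
\item \emph{Update for $k\ge0$}: With
 $A_k:=\aff\{x_j:\max\{0,k-R\}\le j\le k\}$, compute
 \begin{equation}\label{eq:update}
 (x_{k+1},y_k)\in\argmin_{x\in\R^N,\ y\in A_k}\
 g(x)+f(y)+\scal{\nabla f(y)}{x-y}+\tfrac12\norm{x-y}_{\bm T}^2 .
 \end{equation}
\end{itemize}
\end{algorithm}

A \emph{run} is a finite or infinite sequence generated in this way. For
quadratic $f$, Taylor's formula shows that the objective in~\eqref{eq:update}
equals
\begin{equation}\label{eq:geometric}
 F(x)+\tfrac12\norm{x-y}_{\bm M}^2 .
\end{equation}
Hence the runs depend on $f$, $g$ and $\bm T$ only through $F$ and $\bm M$. We
call a run \emph{normalized} if $\bm M=\bm I$.

\begin{remark}\label{rem:split}
A normalized run for $F$ is a run for $f=0$, $g=F$, $\bm T=\bm I$. It is also a
run for $f=\frac12\norm{\cdot}^2$, $g=F-f$, $\bm T=2\bm I$. The second splitting
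has a positive definite Hessian and a possibly non-convex $g$, as allowed
in~\cite[Section~4.3]{OP17}. The examples of this section therefore apply to the
proximal quasi-Newton method derived there.
\end{remark}

\subsection{The Objective Values}

For $k\ge1$, define
\[
 W_k(R):=\sup\frac{F(x_k)-F(x^*)}{\norm{x_0-x^*}_{\bm T}^2}.
\]
The supremum is over all dimensions, all problems satisfying
Assumption~\ref{ass}, all runs of at least $k$ steps with memory $R$, and all
minimizers $x^*\ne x_0$. Define $W_\infty(R)$ in the same way, using infinite
runs and $\lim_kF(x_k)$. Since the objective values are non-increasing,
$W_\infty(R)\le W_{k+1}(R)\le W_k(R)$. We need the constants
\begin{equation}\label{eq:ck}
 c_0:=0,\qquad c_k:=\bigl(1+\sqrt{1+c_{k-1}}\bigr)^2,
\end{equation}
and
\begin{equation}\label{eq:omega}
 \omega:=\max_{0\le\theta\le1}
 \frac{\theta(1-\theta)(1-\theta+\theta^2)}{1+4\theta}=0.0761\ldots
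\end{equation}
Induction gives $k+1\le\sqrt{c_k}\le k+1+\frac12\ln k$ for $k\ge1$.

\begin{theorem}[Worst-case error]\label{thm:worst}\
\begin{enumerate}
\item[(i)] $W_k(R)=1/c_k$ for $1\le k\le R+1$.
\item[(ii)] $W_k(1)=\omega$ for $3\le k\le\infty$.
\item[(iii)] $1/c_{R+2}\le W_k(R)\le1/c_{R+1}$ for $R\ge2$ and
 $R+1\le k\le\infty$.
\end{enumerate}
In particular, $R^2\,W_\infty(R)\to1$ as $R\to\infty$.
\end{theorem}

Sections~\ref{proof:upper} and~\ref{proof:lower} contain the proof. Part~(i)
recovers the known optimal constant for proximal methods. The lower bounds
in~(ii) and~(iii) follow from the next statement.

\begin{theorem}[Convergence to a non-optimal value]\label{thm:stall}
Let $0<e<\omega$ if $R=1$, and $0<e<1/c_{R+2}$ if $R\ge2$. There are a convex
Lipschitz function $F\colon\R^{R+1}\to[0,\infty)$, a point $x^*$ with $F(x^*)=0$
and $\norm{x^*}\le1$, and a neighborhood $U$ of the origin with the following
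property. For $f=0$, $g=F$, $\bm T=\bm I$ and every $x_0\in U$, each
subproblem~\eqref{eq:update} has exactly one solution, and
\[
 F(x_k)>e\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The construction is carried out in
Sections~\ref{proof:head}--\ref{proof:lower}. Its iterates are unbounded. The
dimension $R+1$ is the smallest possible, by
Proposition~\ref{prop:positive}(iii). On a finite horizon, the same error occurs
for strongly convex problems.

\begin{corollary}\label{cor:finite}
Let $R$ and $e$ be as in Theorem~\ref{thm:stall}, and let $k\ge1$. For every
sufficiently small $\varepsilon>0$, there is a convex polyhedral function $g$ on
$\R^{R+1}$ such that, for $f=\frac\varepsilon2\norm{\cdot}^2$ and
$\bm T=(1+\varepsilon)\bm I$, the minimizer satisfies $\norm{x^*}\le1$ and the
unique run from $x_0=0$ satisfies $F(x_k)-F(x^*)>e$.
\end{corollary}

\begin{remark}
Without extrapolation, \eqref{eq:geometric} is a proximal point step, and the
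corresponding worst case is $1/(4k)$~\cite{THG17b}. Since $1/16<\omega$, the
plain proximal gradient method has a better guarantee than aFISTA with $R=1$
from the fourth step on.
\end{remark}

\subsection{The Iterates}

Coercivity prevents the escape in Theorem~\ref{thm:stall}, but it does not make
the iterates converge. Let $S:=[0,1]\times\{0\}\subset\R^2$.

\begin{theorem}[Two limit points]\label{thm:cycle}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be convex and continuously
differentiable. Suppose that $\Phi(0)=\Phi'(0)=0$ and that $\Phi'(r)\ge cr$ on
$[0,1]$ for some $c>0$. There are a point $x_0\in\R^2$ and an affine function
$l$, negative on $\{x:\dist(x,S)\le1\}$, such that for
\[
 F(x)=\Phi(\dist(x,S))+\max\{0,l(x)\}
\]
the normalized run from $x_0$ with $R=1$ is unique and satisfies
$\dist(x_k,S)\le(1+c)^{1-k}$ for $k\ge2$. Its limit points are exactly $(0,0)$
and $(1,0)$.
\end{theorem}

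Section~\ref{proof:cycle} contains the proof. The run makes four steps near one
end of $S$, crosses to the other end, and repeats this forever. It is found by a
shooting argument, and we make no claim about nearby starting points.

\begin{remark}
Take $\Phi(r)=r^q$ with rational $q\in(1,2]$. Then $F$ is convex, coercive and
semi-algebraic, and it is piecewise quadratic for $q=2$. For
$v\in\partial F(x)$, we have
$F(x)\le\norm{v}\dist(x,S)\le\norm{v}F(x)^{1/q}$. Thus the KL inequality holds
with exponent $1-1/q$, which can be arbitrarily small.
\end{remark}

\begin{remark}
In \cite[Section~4.4]{OP17}, the low-rank part of the metric is damped by a
factor $\rho<1$, and convergence of the whole sequence under the KL inequality
is then obtained from~\cite{CPR14,CPR16}. With the second splitting in
Remark~\ref{rem:split}, and $f$ as its own majorizer,
Theorem~\ref{thm:cycle} shows that this conclusion fails at $\rho=1$.
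\end{remark}

\subsection{Discussion of the Remaining Guarantees}

\begin{proposition}\label{prop:positive}
Let Assumption~\ref{ass} hold, and consider an infinite run.
\begin{enumerate}
\item[(i)] If $\norm{x_j-x^*}_{\bm T}\le r$ for a minimizer $x^*$ and all
 $j\ge0$, then $F(x_k)-F(x^*)\le r^2/k$ for $k\ge1$.
\item[(ii)] If $F-\min F\ge c\dist(\cdot,\argmin F)$ for some $c>0$, then some
 iterate is a minimizer.
\item[(iii)] If $N\le R$, then $x_{R+1}$ is a minimizer.
\end{enumerate}
\end{proposition}

This is proved in Section~\ref{proof:upper}. Part~(i) gives the rate $O(1/k)$
when the initial sublevel set is bounded. By Corollary~\ref{cor:finite}, the
radius $r$ cannot be replaced by any fixed multiple of the initial distance,
even for coercive problems.

\section{An Explicit Smooth Example}\label{sec:smooth}

The examples with sharp constants place the difficulty in $g$. The failure
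itself also occurs for $g=0$, and the iterates can be the integer points of a
parabola.

\begin{proposition}\label{prop:smooth}
For every sufficiently large integer $K$, there are a point $x_0\in\R^2$ and a
convex function $f\colon\R^2\to\R$ with $\frac13$-Lipschitz gradient and
attained minimum $0$, such that Algorithm~\ref{alg} with $g=0$, $\bm T=\bm I$
and $R=1$ has the unique run
\[
 x_{k+1}=\bigl((K+k)^2,\ K+k\bigr),\qquad k\ge0,
\]
and $f(x_k)>\frac14$ for all $k\ge1$.
\end{proposition}

The function is constructed in Section~\ref{proof:smooth}. The step $s_k$ has
length of order $k$, whereas its gradient part has length of order $1/k$.

\section{Conclusion}

Under Assumption~\ref{ass}, aFISTA attains the optimal proximal rate until it
first discards an iterate. After that, its worst-case error improves by at most
the factor $c_{R+2}/c_{R+1}$. A safeguard, such as the hybrid schemes
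in~\cite[Appendix~B]{OP17}, or an additional assumption is therefore needed even
for convergence to the optimal value. For $R=1$, the subsequential convergence
proved in~\cite{OP17} cannot be upgraded to convergence of the sequence by
convexity and the KL inequality.

We have not determined the exact value of $W_\infty(R)$ for $R\ge2$. Our
examples also leave open the rate of the damped method with $\rho<1$ in terms of
the initial distance, and the behavior of aFISTA for particular regularizers
such as the $\ell_1$-norm.

\appendix

\section{Preliminaries}

\begin{lemma}\label{lem:step}
Let $F$ be proper, lower semi-continuous and convex, let $A$ be an affine
subspace, and let $\gamma>0$. A pair $(x,y)$ minimizes
$F(x)+\frac\gamma2\norm{x-y}^2$ over $\R^N\times A$ if and only if $y=\proj_Ax$
and $v:=\gamma(y-x)\in\partial F(x)$. It is the only minimizer if
$v\in\inte\partial F(x)$ or if $F$ is strictly convex.
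\end{lemma}

\begin{proof}
Minimizing over $y$ leaves $F+\frac\gamma2\dist(\cdot,A)^2$. The second term is
convex with gradient $\gamma(x-\proj_Ax)$, which gives the characterization. If
$v$ is an interior subgradient, then
$F(z)\ge F(x)+\scal{v}{z-x}+\varepsilon\norm{z-x}$ for some $\varepsilon>0$ and
all $z$. Adding the gradient inequality of the second term gives uniqueness. The
strictly convex case is immediate.
\end{proof}

For any sequence of points, with $A_k$ as in Algorithm~\ref{alg}, we write
\begin{equation}\label{eq:v}
 v_k:=\proj_{A_{k-1}}x_k-x_k,\qquad\text{so that}\qquad
 \scal{v_k}{z-x_k}=\norm{v_k}^2\quad\text{for }z\in A_{k-1}.
\end{equation}
By Lemma~\ref{lem:step}, the sequence is a normalized run for $F$ if and only if
$v_k\in\partial F(x_k)$ for all $k\ge1$.

\begin{lemma}[Interpolation with a margin]\label{lem:interp}
Let points $z_i$, numbers $e_i>0$ and non-empty, uniformly bounded sets $V_i$ of
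vectors be given for $i\in I$. Let $z_*$ be a further point, and set $e_*=0$.
Suppose that for each $i\in I$ there is $\varepsilon_i\in(0,1]$ with
\begin{equation}\label{eq:margin}
 e_j-e_i-\scal{v}{z_j-z_i}\ge\varepsilon_i\norm{z_j-z_i}
 \qquad\text{for all }v\in V_i,\ j\in I\cup\{*\}.
\end{equation}
Then there is a convex Lipschitz function $F\ge0$ with $F(z_*)=0$, $F(z_i)=e_i$
and $V_i\subset\inte\partial F(z_i)$.
\end{lemma}

\begin{proof}
Let $F$ be the supremum of $0$ and all functions
$e_i+\scal{v}{\cdot-z_i}+\varepsilon_i\norm{\cdot-z_i}$ with $v\in V_i$. These
are convex and uniformly Lipschitz, and \eqref{eq:margin} gives the stated
values. The subdifferential $\partial F(z_i)$ contains the ball of radius
$\varepsilon_i$ about each $v\in V_i$.
\end{proof}

We call the left side of~\eqref{eq:margin} a \emph{slack}. In our infinite
constructions, $\norm{z_j}=O(j^2)$ and each $V_i$ is finite. It then suffices to
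check that all slacks with $j\ne i$ are positive and that, for each fixed $i$,
they are at least a positive multiple of $j^2$ for large $j$. For the data
$z_i=x_i$, $V_i=\{v_i\}$ and $z_*=x_*:=x^*$, we denote the slacks by
\[
 \Gamma_{i,j}:=e_j-e_i-\scal{v_i}{x_j-x_i}.
\]

\section{Proofs}

\subsection{Upper bounds in Theorem~\ref{thm:worst}, and
Proposition~\ref{prop:positive}}\label{proof:upper}

The change of variables $x\mapsto\bm M^{1/2}x$ normalizes a run, and
$\norm{\cdot}_{\bm M}\le\norm{\cdot}_{\bm T}$. It is therefore enough to bound
normalized runs in terms of Euclidean distances. Put $e_k=F(x_k)-F(x^*)$ and
$a_k=\norm{v_k}$. The subgradient inequality at $x_k$, evaluated at $x_{k-1}$
and at $x^*$, gives by~\eqref{eq:v}
\begin{equation}\label{eq:basic}
 e_k+a_k^2\le e_{k-1},\qquad
 e_k+a_k^2\le\scal{v_k}{z-x^*}\quad\text{for }z\in A_{k-1}.
\end{equation}
When bounding $e_k$, we may assume $e_k>0$, and then $a_1,\dots,a_k>0$.

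\paragraph{The first $R+1$ steps.}
For $k\le R+1$, induction gives $A_{k-1}=x_0+\spn\{v_1,\dots,v_{k-1}\}$. Hence
$v_1,\dots,v_k$ are mutually orthogonal. By~\eqref{eq:basic} with $z=x_0$ and
Bessel's inequality,
\[
 \norm{x_0-x^*}^2\ge\Sigma_k:=\sum_{j=1}^k\frac{(e_j+a_j^2)^2}{a_j^2}.
\]
We claim that $\Sigma_j\ge c_je_j$ for $1\le j\le k$. Starting from
$\Sigma_0=c_0=0$ and using~\eqref{eq:basic}, we obtain inductively
\begin{equation}\label{eq:amgm}
\begin{split}
 \Sigma_j&\ge c_{j-1}(e_j+a_j^2)+\frac{(e_j+a_j^2)^2}{a_j^2}
 =(c_{j-1}+2)e_j+(c_{j-1}+1)a_j^2+\frac{e_j^2}{a_j^2}\\
 &\ge\bigl(c_{j-1}+2+2\sqrt{1+c_{j-1}}\bigr)e_j=c_je_j .
\end{split}
\end{equation}
This proves the upper bounds in~(i) and~(iii).

\paragraph{The third step for $R=1$.}
The vectors $u_i=-v_i/a_i$, $i=1,2$, are orthonormal. Write
\[
 s_1=a_1u_1,\qquad s_2=pu_1+a_2u_2,\qquad x^*-x_1=\alpha u_1+\beta u_2+z,
\]
with $z\perp u_1,u_2$, and put $D^2=\beta^2+\norm{z}^2$. The subgradient
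inequality at $x_1$ and~\eqref{eq:basic} give
\[
 a_1\alpha\ge e_1,\qquad a_1p\ge e_1-e_2\ge a_2^2,\qquad a_2\beta\ge e_2+a_2^2 .
\]
In particular, $\alpha,\beta,p>0$. Moreover,
\begin{equation}\label{eq:radius}
 \norm{x_0-x^*}^2=(a_1+\alpha)^2+D^2\ge4a_1\alpha+D^2 .
\end{equation}

Suppose first that $a_2\alpha>2p\beta$. Then
$a_1\alpha>2a_2\beta\ge2(e_2+a_2^2)$, so
\[
 \norm{x_0-x^*}^2\ge8(e_2+a_2^2)+\frac{(e_2+a_2^2)^2}{a_2^2}
 =10e_2+9a_2^2+\frac{e_2^2}{a_2^2}\ge16e_2\ge\frac{e_3}{\omega}.
\]
The last step uses $\omega\ge39/512>1/16$, from $\theta=1/4$
in~\eqref{eq:omega}.

Otherwise, $|p\beta-a_2\alpha|\le p\beta$, and therefore
\[
 \dist(x^*,A_2)^2=\norm{z}^2+\frac{(p\beta-a_2\alpha)^2}{p^2+a_2^2}\le D^2 .
\]
Also $\dist(x^*,A_1)=D$. For $k=2,3$, put $\theta_k=(e_k+a_k^2)/D^2$.
By~\eqref{eq:basic}, we have $\theta_kD^2\le e_{k-1}$ and $a_k\ge\theta_kD$. With
$q(\theta)=\theta(1-\theta)$, it follows that $e_k\le q(\theta_k)D^2$. Thus
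$0<\theta_2<1$ and $\theta_3\le q(\theta_2)\le\frac14$. Since $q$ is increasing
on $[0,\frac14]$, we get $e_3\le q(q(\theta_2))D^2$. On the other hand,
\eqref{eq:radius} gives $\norm{x_0-x^*}^2\ge(1+4\theta_2)D^2$. The quotient
$q(q(\theta))/(1+4\theta)$ is the function in~\eqref{eq:omega}, so
$W_3(1)\le\omega$.

\paragraph{Proposition~\ref{prop:positive}.}
In~(i), \eqref{eq:basic} with $z=x_{k-1}$ gives $e_k+a_k^2\le a_kr$. Hence, as
long as $e_k>0$,
\[
 \frac1{e_k}-\frac1{e_{k-1}}\ge\frac{a_k^2}{e_k(e_k+a_k^2)}\ge\frac1{r^2},
\]
where $1/e_0=0$ if $e_0=\infty$. Summation proves the claim. In~(ii), the growth
condition survives the change of variables with some constant $c>0$. If
$e_k>0$, then $e_k\le a_k\dist(x_k,\argmin F)$ implies $a_k\ge c$. Since $e_1$ is
finite, \eqref{eq:basic} allows this only finitely often. In~(iii), one of the
$R+1$ orthogonal vectors $v_1,\dots,v_{R+1}$ vanishes.\qed

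\subsection{The initial segment}\label{proof:head}

Set $n:=R+2$ and $m:=\min\{3,R+1\}$. We construct $n$ steps after which the
affine space $A_n$ is arbitrarily far from the minimizer.

\begin{lemma}\label{lem:head}
Let $e_k,a_k,\xi_k>0$, $1\le k\le n$, satisfy $\xi_n=\xi_m$ and
\begin{equation}\label{eq:data}
 e_{k-1}-e_k>a_k^2\quad(2\le k\le n),\qquad
 a_k\xi_k>e_k+a_k^2\quad(1\le k\le n).
\end{equation}
If $R=1$, assume also that $e_2-e_3<a_2a_3$. Let
$x^*=(\xi_1,\dots,\xi_{R+1})$ and $D>0$. There are points $x_0=0$,
$x_1=(a_1,0,\dots,0)$, $x_2,\dots,x_n$ in $\R^{R+1}$ such that:
\begin{enumerate}
\item[(a)] $\Gamma_{i,j}>0$ for $1\le i\le n$ and
 $j\in\{1,\dots,n,*\}\setminus\{i\}$;
\item[(b)] $\scal{v_i}{s_n}<0$ for $1\le i\le n$;
\item[(c)] both $s_1,\dots,s_{R+1}$ and $s_2,\dots,s_n$ are linearly
 independent;
\item[(d)] $\dist(x^*,A_n)\ge D$.
\end{enumerate}
\end{lemma}

\begin{proof}
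Let $u_1,\dots,u_{R+1}$ be the standard basis. For large $\beta$ and $\Lambda$,
set
\begin{gather*}
 s_1=a_1u_1,\qquad s_2=\Lambda u_1+a_2u_2,\qquad
 s_3=\begin{cases}s_2/\Lambda+a_3u_3&\text{if }R=1,\\
 u_1+\beta u_2+a_3u_3&\text{if }R\ge2,\end{cases}\\
 s_k=\beta s_{k-1}+a_ku_k\qquad(4\le k\le n).
\end{gather*}
Here the additional vector $u_n$ is the unit vector in the direction
\[
 u_2-\frac{a_2}{\Lambda}u_1\quad\text{if }R=1,\qquad
 u_3-\frac{a_3}{\beta-a_2/\Lambda}\Bigl(u_2-\frac{a_2}{\Lambda}u_1\Bigr)
 \quad\text{if }R\ge2 .
\]
It is orthogonal to $s_2,\dots,s_{R+1}$, and it tends to $u_m$ as
$\beta,\Lambda\to\infty$.

The direction space of $A_{k-1}$ is $\spn\{u_1,\dots,u_{k-1}\}$ for $k\le R+1$,
and $\spn\{s_2,\dots,s_{R+1}\}$ for $k=n$. In each case, it contains
$s_k-a_ku_k$ and is orthogonal to $u_k$. Hence $v_k=-a_ku_k$, and (c) holds.

For $1\le j<i$, we have $x_j\in A_{i-1}$, so $\Gamma_{i,j}=e_j-e_i-a_i^2>0$. For
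$i\le R+1$, we have $x_0\in A_{i-1}$, so $\Gamma_{i,*}=a_i\xi_i-e_i-a_i^2>0$.
Since $x_1\in A_{n-1}$,
\[
 \Gamma_{n,*}=a_n\scal{u_n}{x^*-x_1}-e_n-a_n^2\ \longrightarrow\
 a_n\xi_m-e_n-a_n^2>0 .
\]
For $j>i$, we have
\[
 \Gamma_{i,j}=a_i\sum_{k=i+1}^j\scal{u_i}{s_k}-(e_i-e_j).
\]
If $R=1$, then $\scal{u_1}{s_2}=\Lambda$ and $s_3\to u_1+a_3u_2$. These slacks
are therefore positive for large $\Lambda$, by $e_2-e_3<a_2a_3$.

If $R\ge2$, let $\beta\ge1$ and $a=\min\{1,a_1,\dots,a_n\}$. The vectors
$s_1,\dots,s_{R+1}$ have non-negative coordinates, and those of $s_{R+1}$ are at
least $a$. All coordinates of $s_n$ are thus at least $\beta a-a_n$.
Furthermore, $\scal{u_i}{s_{i+1}}\ge\min\{\Lambda,\beta a\}$ for $i\le R$. For
large $\beta$ and $\Lambda$, all terms of the sum are non-negative, and the first
is as large as we wish. This proves~(a).

In both cases, $s_n$ has positive coordinates. Together with
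$\scal{v_n}{s_n}=-a_n^2$, this gives~(b).

Finally, fix a large $\beta$ and let $\Lambda\to\infty$. We have
$A_n=x_2+\spn\{s_3,\dots,s_n\}$. The vectors $s_3,\dots,s_n$ converge to a basis
of a subspace $E$ with $u_1\notin E$. For $R=1$, this is clear from
$s_3\to u_1+a_3u_2$. For $R\ge2$, we have $E=\spn\{s_3,\dots,s_{R+1},\bar u\}$,
where $\bar u=\lim u_n$ is orthogonal to the linearly independent vectors
$u_1,s_3,\dots,s_{R+1}$. Since $(x_2-x^*)/\Lambda\to u_1$, we conclude that
$\dist(x^*,A_n)/\Lambda\to\dist(u_1,E)>0$. This proves~(d).
\end{proof}

\subsection{The infinite tail}\label{proof:tail}

\begin{lemma}\label{lem:tail}
In Lemma~\ref{lem:head}, suppose that $\norm{x^*}\le1$ and $e_n\le1$, and take
$D=K+1$ for an integer $K>16R^2/e_n$. Then the points $x_k$ and the numbers $e_k$
can be extended to all $k>n$ so that $e_k>e_n-16R^2/K$ and the hypotheses of
Lemma~\ref{lem:interp} hold with $z_k=x_k$ and $V_k=\{v_k\}$, $k\ge1$.
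\end{lemma}

\begin{proof}
The tail moves cyclically along $R$ directions of the hyperplane $A_n$, with
long steps that bend slightly towards the side of $x^*$. Note that $K\ge4R$.

\emph{Step 1: The points.}
Set $b_R=s_n$ and $b_i=s_n+\eta s_{n-R+i}$ for $1\le i<R$. By~(b), we can fix
$\eta>0$ so that $\scal{v_k}{b_i}<0$ for all $k\le n$ and $i\le R$. We have
\begin{equation}\label{eq:flag}
 \spn\{b_i,\dots,b_R\}=\spn\{s_{n-R+i},\dots,s_n\}\qquad(1\le i\le R).
\end{equation}
Let $\nu$ be the unit normal of $A_n$ pointing towards $x^*$. Define affine
coordinates by
\[
 x=x_n+\sum_{i=1}^Rt_i(x)b_i+w(x)\nu .
\]
Then $w(x^*)\ge K+1$, $\nabla w=\nu$ and $\nabla t_i\perp\nu$. Extend $b_i$ and
$t_i$ to all integer indices with period $R$. For a small $\sigma\in(0,1]$ and
$j\ge1$, put
\[
 h_j=\frac{4R}{j+K},\qquad \ell_j=\frac j\sigma,\qquad
 \delta_j=\frac{h_j}{\ell_j},\qquad \gamma_j=\gamma_{j-R}+\delta_j,
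\]
with $h_0=4R/K\le1$ and $\gamma_j=0$ for $j\le0$. The new steps are
\[
 s_{n+j}=\ell_j(b_j+\gamma_j\nu)\qquad(j\ge1).
\]
Thus $\norm{x_{n+j}}=O(j^2)$, and every coordinate $t_i$ is non-decreasing along
the tail. Below, $C$ denotes constants that do not depend on $\sigma$ or $j$. We
have $\sum_j\delta_j\le C\sigma$, and hence $0\le\gamma_j\le C\sigma$.

\emph{Step 2: The affine spaces.}
Let $\tau_j:=t_j(x_{n+j-1})=\sigma^{-1}\sum_{r\ge1}(j-rR)_+$. Define affine
functions by
\begin{equation}\label{eq:P}
 P_1=w,\qquad P_{j+1}=P_j-\delta_j(t_j-\tau_j).
\end{equation}
Then $\nabla P_j=\nu-\sum_{i=j-R}^{j-1}\gamma_i\nabla t_i$. This vector is
orthogonal to the $R$ independent vectors $b_i+\gamma_i\nu$, $j-R\le i<j$. They
span the direction space of $A_{n+j-1}$, where \eqref{eq:flag} covers the indices
$i\le0$. Moreover,
$\scal{\nabla P_j}{s_{n+j}}=\ell_j(\gamma_j-\gamma_{j-R})=h_j$. Starting from
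$P_1(x_n)=0$, induction gives
\[
 P_j(x_{n+j})=h_j,\qquad P_{j+1}(x_{n+j})=h_j-\delta_j\ell_j=0,\qquad
 A_{n+j-1}=\{P_j=0\}.
\]
Consequently $v_{n+j}=-\kappa_j\nabla P_j$, where
$\kappa_j:=h_j/\norm{\nabla P_j}^2$, and
\begin{equation}\label{eq:tailslack}
 \Gamma_{n+j,k}=e_k-e_{n+j}+\kappa_j\bigl(P_j(x_k)-h_j\bigr).
\end{equation}

\emph{Step 3: The values.}
We have $1\le\norm{\nabla P_j}^2\le1+C\sigma$, so $\norm{v_{n+j}}\le h_j\le1$.
Also,
\[
 \frac{\norm{\nabla P_j}^2}{\norm{\nabla P_{j+1}}^2}\le1+\frac{C\sigma}{j+K},
 \qquad\frac{h_j}{h_{j+1}}=1+\frac1{j+K}.
\]
Set $\kappa_0=h_0$. For small $\sigma$, the sequence $(\kappa_j)_{j\ge0}$ is
therefore strictly decreasing, and $h_j/2\le\kappa_j\le h_j$. Define
$e_{n+j}=e_{n+j-1}-\Delta_j$, where $\Delta_j=h_j(\kappa_{j-1}+\kappa_j)/2$. Then
\begin{equation}\label{eq:Delta}
 \kappa_jh_j<\Delta_j<\kappa_{j-1}h_j,\qquad
 \sum_{j\ge1}\Delta_j<\sum_{j\ge1}h_{j-1}h_j=\frac{16R^2}{K}.
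\end{equation}

\emph{Step 4: Slacks within the tail.}
Let $0\le i<j$. We have $P_{i+1}(x_{n+i})=0$, and $t_r(x_{n+i})\le\tau_r$ for
$r>i$. By~\eqref{eq:P}, $P_j(x_{n+i})\ge0$. Hence
$\Gamma_{n+j,n+i}\ge\Delta_j-\kappa_jh_j>0$.

Now let $i>j$. From $P_{i+1}(x_{n+i})=0$, we get
\[
 P_j(x_{n+i})=\sum_{r=j}^i\delta_r\bigl(t_r(x_{n+i})-\tau_r\bigr),
\]
and the $r$-th bracket is at least $\ell_r$. Therefore,
\[
 \Gamma_{n+j,n+i}\ge\sum_{r=j+1}^i(\kappa_jh_r-\Delta_r)
 +\kappa_j\delta_j\bigl(t_j(x_{n+i})-\tau_j-\ell_j\bigr).
\]
The sum is positive by~\eqref{eq:Delta}. The last term is non-negative and, for
fixed $j$, grows like a positive multiple of $i^2$.

\emph{Step 5: Tail subgradients at the initial points and at $x^*$.}
Comparison with an integral gives $\tau_r/\ell_r\ge r/(2R)-1$. For $r\ge K$, this
is at least $r/(4R)$, and $h_r\ge2R/r$. Hence $\delta_r\tau_r\ge\frac12$ for
$r\ge K$. By~\eqref{eq:P},
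\begin{equation}\label{eq:gain}
 P_j(x)\ge w(x)-C\sigma+\tfrac12(j-K)_+
 \qquad\text{for }x\in\{x_1,\dots,x_{n-1},x^*\}.
\end{equation}
We have $w(x_k)=0$ for $2\le k<n$. Since $a_1<\xi_1$, we have
$\norm{x_1-x^*}\le1$, and so $w(x_1)\ge0$. For $1\le k<n$ and small $\sigma$,
\eqref{eq:tailslack}--\eqref{eq:gain} yield
\[
 \Gamma_{n+j,k}\ge e_{n-1}-e_n-C\sigma>0 .
\]
If $C\sigma\le1$, then \eqref{eq:gain} also gives $P_j(x^*)\ge(j+K)/2$. Thus
$\kappa_jP_j(x^*)\ge R\ge1$, and
\[
 \Gamma_{n+j,*}\ge1-e_{n+j}-\kappa_jh_j>1-e_{n+j-1}\ge0 .
\]

\emph{Step 6: Initial subgradients at the tail.}
By the choice of the $b_i$, there is $c>0$ such that
$-\scal{v_k}{b_j+\gamma_j\nu}\ge2c$ for all $k\le n$, all $j\ge1$ and all small
$\sigma$. If also $\sigma\le c$, then $\Delta_j\le1\le c\ell_j$. Since
$\Gamma_{k,n}\ge0$,
\[
 \Gamma_{k,n+i}=\Gamma_{k,n}+\sum_{j=1}^i\bigl(-\scal{v_k}{s_{n+j}}-\Delta_j\bigr)
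 \ge c\sum_{j=1}^i\ell_j\ge\frac{c\,i^2}{2\sigma}.
\]
Each of the finitely many restrictions on $\sigma$ is uniform in $j$. For one
sufficiently small $\sigma$, all slacks are thus positive and have the required
growth.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stall}, Corollary~\ref{cor:finite} and the
lower bounds in Theorem~\ref{thm:worst}}\label{proof:lower}

\paragraph{Extremal numbers.}
For a given length $k$, set $e_k=1/c_k$ and define, for $j=k,\dots,1$,
\begin{equation}\label{eq:extremal}
 a_j^2=\frac{e_j}{\sqrt{1+c_{j-1}}},\qquad e_{j-1}=e_j+a_j^2,\qquad
 \xi_j=\frac{e_j+a_j^2}{a_j},
\end{equation}
with $a_j>0$. Equality holds throughout~\eqref{eq:amgm}, so
$\sum_{j=1}^k\xi_j^2=c_ke_k=1$.

For $R\ge2$, take these numbers with $k=n$, and replace both $\xi_m$ and $\xi_n$
by their maximum. Then $x^*=(\xi_1,\dots,\xi_{R+1})$ has norm at most one, and
$e_n=1/c_{R+2}$.

For $R=1$, let $\theta\in(0,1)$ attain the maximum in~\eqref{eq:omega}. Put
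$b=\theta(1-\theta)$ and $r=(1+4\theta)^{-1/2}$, and take
\begin{gather*}
 (e_1,e_2,e_3)=r^2\bigl(\theta,\ b,\ b(1-b)\bigr),\qquad
 (a_1,a_2,a_3)=r\bigl(\sqrt\theta,\ \theta,\ b\bigr),\\
 (\xi_1,\xi_2,\xi_3)=r\bigl(2\sqrt\theta,\ 1,\ 1\bigr).
\end{gather*}
Then $x^*=(\xi_1,\xi_2)$ has norm one, $e_3=\omega$, and
$e_2-e_3=a_3^2<a_2a_3$.

In both cases, \eqref{eq:data} holds with non-strict inequalities. Replace each
$e_j$ by $e_j-j\epsilon$. For small $\epsilon>0$, all hypotheses of
Lemma~\ref{lem:head} hold, and $e<e_n\le1$.

\paragraph{Theorem~\ref{thm:stall}.}
Choose an integer $K$ with $16R^2/K<e_n-e$. Lemmas~\ref{lem:head},
\ref{lem:tail} and~\ref{lem:interp} give a convex Lipschitz function $F\ge0$ with
$F(x^*)=0$, $F(x_k)=e_k>e$ and $v_k\in\inte\partial F(x_k)$ for all $k\ge1$. By
Lemma~\ref{lem:step}, $(x_k)$ is the unique normalized run from $x_0=0$.

Now move $x_0$ and keep all other points fixed. Only $v_1,\dots,v_{R+1}$ change.
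They depend continuously on $x_0$ near the origin, because $x_0,\dots,x_R$ are
affinely independent. They therefore remain interior subgradients for $x_0$ in a
neighborhood $U$, and every run from $U$ has the same iterates $x_1,x_2,\dots$

\paragraph{Theorem~\ref{thm:worst}.}
Letting $e$ increase to its upper limit in Theorem~\ref{thm:stall} gives the
lower bounds in~(ii) and~(iii). For~(i), let $k\le R+1$, take the
numbers~\eqref{eq:extremal}, and again replace $e_j$ by $e_j-j\epsilon$. In
$\R^k$ with standard basis $(u_j)$, set $x_0=s_0=0$, $x^*=(\xi_1,\dots,\xi_k)$
and $s_j=\beta s_{j-1}+a_ju_j$. Then $v_j=-a_ju_j$. As in Lemma~\ref{lem:head},
$\Gamma_{i,j}>0$ for $j<i$ and for $j=*$. For $j>i$, we have
$\Gamma_{i,j}\ge\beta a_i^2-e_i$, which is positive for large $\beta$.
Lemmas~\ref{lem:interp} and~\ref{lem:step} give $W_k(R)\ge1/c_k-k\epsilon$, and
we let $\epsilon\to0$.

\paragraph{Corollary~\ref{cor:finite}.}
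Take the data constructed for Theorem~\ref{thm:stall}, put $v_*=0$, and let
\[
 F(x)=\max_{i\in\{1,\dots,k,*\}}
 \Bigl(e_i+\scal{v_i}{x-x_i}+\tfrac\varepsilon2\norm{x-x_i}^2\Bigr).
\]
The finitely many slacks with $i\ne j$ are positive, including
$\Gamma_{*,j}=e_j$. For small $\varepsilon$, we therefore have $F(x_i)=e_i$ and
$v_i\in\partial F(x_i)$ for all these indices. The function
$g=F-\frac\varepsilon2\norm{\cdot}^2$ is a maximum of finitely many affine
functions, and $\bm M=\bm I$. Lemma~\ref{lem:step} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{proof:cycle}

We first construct a sequence for the convex, differentiable function
$G=\Phi(\dist(\cdot,S))$, starting from a point and a line through it. The term
$\max\{0,l\}$ will then produce this line in the first step.

\emph{Step 1: One update.}
Let $B=(1,0)$, $d(\alpha)=(\cos\alpha,-\sin\alpha)$ and
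$\nu(\alpha)=(\sin\alpha,\cos\alpha)$. A \emph{state} $(x,\alpha)$ represents the
current iterate $x$ and the line $A=x+\R\,d(\alpha)$. Define $p$ and $s$ by
\[
 x=B+p\,\nu(\alpha)-s\,d(\alpha).
\]
Suppose that $0<\alpha<\pi$, $0<p\le1$ and $s>0$. Then $B$ is the only maximizer
of $\scal{\nu(\alpha)}{\cdot}$ on $S$. Hence $y=B+p\,\nu(\alpha)$ is the only
point of $A$ closest to $S$, and its distance from $S$ is $p$. The function
$y\mapsto\min_z\{G(z)+\frac12\norm{z-y}^2\}$ is a strictly increasing function of
$\dist(y,S)$. The update is therefore unique and equals
\[
 x^+=B+\mu p\,\nu(\alpha),\qquad\text{where }\mu p+\Phi'(\mu p)=p .
\]
Here $\mu=\mu(p)$ is continuous, and $0<\mu\le1/(1+c)$. Since $x\in A$,
\begin{equation}\label{eq:contract}
 \dist(x^+,S)=\norm{x^+-B}\le\frac{p}{1+c}\le\frac{\dist(x,S)}{1+c}.
\end{equation}
The new line has direction $x^+-x=s\,d(\alpha)-(1-\mu)p\,\nu(\alpha)$. Thus the
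new state is given by
\begin{equation}\label{eq:map}
 \alpha^+=\alpha+\psi,\qquad p^+=\mu p\cos\psi,\qquad s^+=\mu p\sin\psi,
 \qquad\psi=\arctan\frac{(1-\mu)p}{s}.
\end{equation}
Two consecutive angles of this recursion satisfy
\begin{equation}\label{eq:angles}
 \tan\psi\,\tan\psi^+=1-\mu(p^+)\in\Bigl[\frac c{1+c},1\Bigr),
 \qquad\text{and hence}\qquad\psi+\psi^+<\frac\pi2 .
\end{equation}

\emph{Step 2: Turning around an endpoint.}
A \emph{crossing family} is a continuous family of states, indexed by
$\lambda\in[\lambda_0,\lambda_1]$ with $\lambda_0<\lambda_1$, such that:
\begin{itemize}
\item the first coordinate of $x$ is negative, $0\le\alpha<\pi/2$, $0\le p\le1$
 and $s>0$;
\item $\alpha=0$ exactly at $\lambda_0$, and $p=0$ exactly at $\lambda_1$.
\end{itemize}
For $\lambda<\lambda_1$, apply~\eqref{eq:map} four times. Denote the resulting
quantities by $x^{(j)},\alpha_j,p_j,s_j,\psi_j$, with $j=0$ for the given state.

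For $\lambda\in(\lambda_0,\lambda_1)$, these are four true updates. The first is
one because $0<\alpha_0<\pi/2$. The first coordinate of $x^{(1)}$ exceeds $1$ and
that of $x^{(0)}$ is negative, so $\alpha_1<\pi/2$. By~\eqref{eq:angles},
$\alpha_3<\pi$. Thus $\alpha_0,\dots,\alpha_3\in(0,\pi)$, as required. In
particular, $x^{(1)},\dots,x^{(4)}$ have first coordinate greater than $1$.

The symmetry $z\mapsto B-z$ preserves $G$ and exchanges the endpoints of $S$. It
maps the fourth state to the state with
\[
 x'=B-x^{(4)},\qquad\alpha'=\alpha_4-\pi,\qquad p'=p_4-\sin\alpha',\qquad
 s'=s_4+\cos\alpha' .
\]
By~\eqref{eq:angles}, $\alpha'<\alpha_0$. In particular, $\alpha'<0$ at
$\lambda_0$. As $\lambda\to\lambda_1$, we have $p_0\to0$ while $s_0$ has a
positive limit, so $\psi_0\to0$. Then \eqref{eq:angles} gives
$\psi_1\to\pi/2$, $\psi_2\to0$ and $\psi_3\to\pi/2$. Therefore,
\[
 \alpha'\to\alpha_0(\lambda_1)>0,\qquad p'\to-\sin\alpha_0(\lambda_1)<0 .
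\]
Let $\lambda_0'$ be the largest zero of $\alpha'$ in $(\lambda_0,\lambda_1)$. At
this point, $p'=p_4>0$. Let $\lambda_1'$ be the smallest zero of $p'$ in
$(\lambda_0',\lambda_1)$. On $[\lambda_0',\lambda_1']$, we have
$0\le\alpha'<\pi/2$, $0\le p'\le1$ and $s'>0$, and the first coordinate of $x'$
is negative. Hence $(x',\alpha')$ is a crossing family on
$[\lambda_0',\lambda_1']\subset(\lambda_0,\lambda_1)$.

\emph{Step 3: An infinite sequence.}
Let $x_1=(-2,1)$. The states $(x_1,\alpha)$, $0\le\alpha\le\arctan\frac13$, have
$p=\cos\alpha-3\sin\alpha$ and $s=3\cos\alpha+\sin\alpha$. They form a crossing
family. Repeating Step~2 gives nested compact intervals, each contained in the
interior of its predecessor. Fix $\alpha$ in their intersection. The resulting
iterates $x_2,x_3,\dots$ come in blocks of four, whose nearest points in $S$ are
alternately $(1,0)$ and $(0,0)$. By~\eqref{eq:contract} and $p\le1$, we have
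$\dist(x_k,S)\le(1+c)^{1-k}$ for $k\ge2$. The limit points are thus exactly the
two endpoints.

\emph{Step 4: The first step.}
Write $d=d(\alpha)$. If $\dist(z,S)\le1$, then
$\scal{d}{z-x_1}\ge2\cos\alpha+\sin\alpha-1>\frac12$. For large $t$, the function
\[
 l(z)=-\scal{td+\nabla G(x_1)}{z-x_1}
\]
is therefore negative at all such $z$. Let $x_0=x_1-td$. Since $l(x_1)=0$, we
have $x_0-x_1=\nabla G(x_1)+\nabla l\in\partial F(x_1)$. Thus the first step for
$F$, a plain proximal step, produces $x_1$ and the line $A_1=x_1+\R d$. Finally,
$F\ge G$, with equality at $x_2,x_3,\dots$ Each later subproblem for $F$
therefore has the same unique solution as the one for $G$.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{proof:smooth}

We interpolate a convex function $G$ and take a Moreau envelope of it. In this
proof, vectors are indexed by their position on the parabola.

\emph{Step 1: The data.}
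Let $p_j=(j^2,j)$. The line through $p_{j-2}$ and $p_{j-1}$ is the zero set of
\[
 Q_j(t,w)=\tfrac12\bigl(t-(2j-3)w+(j-1)(j-2)\bigr),
\]
and $Q_j(p_{j+r})=(r+1)(r+2)/2$. For $j>K$, put
\[
 \gamma_j=\frac1{\norm{\nabla Q_j}^2}=\frac1{(j-1)(j-2)+\frac12},\qquad
 v_j=-\gamma_j\nabla Q_j,\qquad e_j=\frac14+\frac76\sum_{i\ge j}\gamma_i .
\]
Then $\norm{v_j}^2=\gamma_j$, and $p_j+v_j$ is the projection of $p_j$ onto
$\{Q_j=0\}$. Further, set $v_K=-K^{-2}(p_K-p_{K-1})$ and $e_K=\frac13$. For
$j\ge K$, define
\[
 z_j=p_j-2v_j,\qquad V_j=\{v_j,\tfrac23v_j\},\qquad z_*=(2K^2,0).
\]
All $O(\cdot)$ terms in Step~2 have absolute constants. We have
$\norm{v_j}=O(1/K)$ for $j\ge K$, and $e_j=\frac14+O(1/K)$ for $j>K$.

\emph{Step 2: The slacks.}
Let $i,j>K$ and $r=i-j\ne0$. The distance formula for inversion in the unit
circle gives $\norm{v_i-v_j}=|r|\,\norm{v_i}\norm{v_j}$. Hence
\begin{equation}\label{eq:parabola}
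 \scal{v_j}{z_i-z_j}=-\gamma_j\frac{r(r+3)}2+2\scal{v_j}{v_j-v_i}
 =-\gamma_j\Bigl(\frac{r(r+3)}2+O\Bigl(\frac{|r|}K\Bigr)\Bigr).
\end{equation}
If $r>0$, then $e_j-e_i\le\frac76r\gamma_j$, and both slacks of $V_j$ at $z_i$
are at least
\[
 r\gamma_j\Bigl(\frac{r+3}3-\frac76-O(1/K)\Bigr).
\]
For large $K$, this is positive and grows quadratically in $i$. If $r<0$, then
$e_i-e_j\ge\frac76|r|\gamma_j$, while \eqref{eq:parabola} is at most
$|r|\gamma_j(1+O(1/K))$. Both slacks are again positive.

The first equality in~\eqref{eq:parabola} also holds for $i=K$. It gives
$\scal{v_j}{z_K-z_j}\le O(K^{-2})$, so both slacks at $z_K$ are at least
$\frac1{12}-O(1/K)$. At $z_*$, we have
\[
 \scal{v_j}{z_*-z_j}=-\gamma_j\bigl(K^2-3+\tfrac12(j-1)(j-2)\bigr)\le-\tfrac12,
\]
so both slacks are at least $\frac13-e_j>0$.

It remains to check $V_K$. Since $v_K=-K^{-2}(2K-1,1)$, we have, for large $K$
and all $i>K$,
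\[
 \scal{v_K}{z_i-z_K}\le-\frac{i^2-K^2}K\le-2,\qquad\scal{v_K}{z_*-z_K}\le-2 .
\]
As $e_K=\frac13$, these slacks are positive and grow quadratically in $i$.
Lemma~\ref{lem:interp} now gives a convex Lipschitz function $G\ge0$ with
$G(z_*)=0$, $G(z_j)=e_j$ and $V_j\subset\inte\partial G(z_j)$.

\emph{Step 3: The run.}
Let $f(y)=\min_z\{G(z)+\frac16\norm{y-z}^2\}$, and let $z(y)$ be the minimizer.
This Moreau envelope is convex, and its gradient $\nabla f(y)=(y-z(y))/3$ is
$\frac13$-Lipschitz. Also $\min f=f(z_*)=0$. In~\eqref{eq:update}, the optimal
$x$ for given $y$ is $y-\nabla f(y)$, and the remaining objective is
\[
 E(y)=f(y)-\tfrac12\norm{\nabla f(y)}^2=G(z(y))+\tfrac19\norm{y-z(y)}^2 .
\]
For $j\ge K$, put $\hat y_j=p_j+v_j=z_j+3v_j$. Since $v_j\in\partial G(z_j)$, we
have $z(\hat y_j)=z_j$ and $\hat y_j-\nabla f(\hat y_j)=p_j$.

Start from $x_0=\hat y_K$. Then $x_1=p_K$, and $A_1$ is the line
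$\{Q_{K+1}=0\}$ through $p_{K-1}$ and $p_K$. For $j>K$, the point $\hat y_j$ is
the projection of $z_j$ onto $\{Q_j=0\}$, and
$\frac29(\hat y_j-z_j)=\frac23v_j\in\inte\partial G(z_j)$. By
Lemma~\ref{lem:step}, $(z_j,\hat y_j)$ is the only minimizer of
$G(z)+\frac19\norm{y-z}^2$ over $\R^2\times\{Q_j=0\}$. Hence $\hat y_j$ is the
only minimizer of $E$ on this line. The next iterate is $p_j$, and the next line
is $\{Q_{j+1}=0\}$. By induction, the run is as stated. Finally, convexity gives
\[
 f(p_j)\ge f(\hat y_j)-\norm{v_j}^2=e_j+\tfrac12\norm{v_j}^2>\tfrac14
\]
for all $j\ge K$.\qed

\end{document}
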